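# ON THE SHAPE AND DIMENSION OF WEIGHT SETS FOR NONSMOOTH MULTIOBJECTIVE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For control problems with $k$ objectives, Lipschitz data and free terminal state, we study the set of all weight vectors with which a properly efficient solution satisfies the nonsmooth maximum principle. Every compact subset of the simplex containing a positive vector occurs, already with one state variable. Nevertheless, one connected component of the multiplier set always has a fixed point property that takes the place of convexity. It follows that, if $K$ bounds the trade-offs, the positive weights form a set of topological dimension at least $\lceil k/(K+1)\rceil-1$. This value is attained for every $k$ and every positive integer $K$. The results hold for Clarke's principle and for the weak maximum principle. Under normality, the fixed point property and the dimension bound extend to inequality constraints.

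*Key Words and Phrases:* Multiobjective optimal control, Proper efficiency, Nonsmooth maximum principle, Multiplier set, Essential component, Covering dimension.

## 1. Introduction

We are concerned with the multipliers of the problem

$$
\begin{aligned}
(MCP):\quad \text{Minimize}:\quad &F(x,u)=(F_1(x,u),\dots,F_k(x,u))\\
\text{subject to}:\quad &\dot x(t)=\Phi(t,x(t),u(t)),\quad u(t)\in U(t)\quad a.e.,\\
&x(0)\in D,
\end{aligned}
$$

where

$$F_i(x,u):=\int_0^1G_i(t,x(t),u(t))\,dt+g_i(x(1)),\qquad i\in I:=\{1,\dots,k\}.$$

The trajectory $x:[0,1]\to R^m$ is absolutely continuous and the control $u:[0,1]\to R^n$ is measurable. A process is admissible if it satisfies the constraints and the integrals are finite. We fix an admissible process $(x_*,u_*)$ and put $d(x,u):=F(x,u)-F(x_*,u_*)$.

**Definition 1.1.** The process $(x_*,u_*)$ is *properly efficient with constant* $K>0$ if the following holds for every admissible $(x,u)$: whenever $d_i(x,u)<0$, there is $j$ with $-d_i(x,u)\le Kd_j(x,u)$. It is *weakly-locally* so if this is required only for $x$ uniformly near $x_*$. It is *strongly-locally* so if this is required only for $(x,u)$ uniformly near $(x_*,u_*)$.

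Let $\Delta:=\{\lambda\in R^k:\lambda_i\ge0,\ \sum\lambda_i=1\}$ and $H(t,x,p,u,\lambda):=\langle p,\Phi(t,x,u)\rangle-\sum\lambda_iG_i(t,x,u)$. Generalized gradients $\partial$, tangent cones $T$ and normal cones $N$ are those of Clarke (1983).

**Definition 1.2.** Let $\lambda\in\Delta$, and let $p$ be absolutely continuous with

$$p(0)\in N_D(x_*(0)),\qquad -p(1)\in\sum_{i\in I}\lambda_i\partial g_i(x_*(1)).\tag{1.1}$$

(i) The pair $(\lambda,p)$ belongs to $M^1$ if, for almost every $t$,

$$-\dot p\in\partial_xH(t,x_*,p,u_*,\lambda),\qquad H(t,x_*,p,u_*,\lambda)=\max_{v\in U(t)}H(t,x_*,p,v,\lambda).\tag{1.2}$$

(ii) It belongs to $M^2$ if, for some integrable $\zeta$ and almost every $t$,

$$(-\dot p,\zeta)\in\partial_{(x,u)}H(t,x_*,p,u_*,\lambda),\qquad \zeta\in N_{U(t)}(u_*(t)).\tag{1.3}$$

The projections $\Lambda^1,\Lambda^2\subset\Delta$ of $M^1,M^2$ are called the *weight sets*.

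Proper efficiency is due to Geoffrion (1968), and its description by max-type scalar problems goes back to Choo and Atkins (1983). Condition (1.2) comes from Clarke (1976), and (1.3) from de Pinho and Vinter (1995); see also Clarke and de Pinho (2009). Multiobjective necessary conditions were given by Zhu (2000) and Bellaassali and Jourani (2004), among others. For $(MCP)$, Shao and Tsujioka (2000) stated that each of $\Lambda^1,\Lambda^2$ contains a vector with positive entries. These theorems provide one multiplier. We have not found a description of the whole weight set in the nonsmooth case.

The question is raised by the proofs of Shao and Tsujioka. They take a multiplier for each of $k$ scalar problems, the $i$-th weight vector $\lambda^i$ satisfying $\lambda^i_i\ge1/(K+1)$, and add them. This is valid when the multiplier set is convex, as it is for smooth data. It is not valid in general, because the generalized gradient of a sum can be smaller than the sum of the generalized gradients.

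Convexity carries more information than positivity. The matrix with rows $\lambda^i$ is stochastic, so its rank is at least its trace (Fan and Hoffman (1954)). A convex weight set therefore has dimension at least $k/(K+1)-1$. We ask: *what can a weight set look like in the nonsmooth case, and which of these consequences of convexity survive?*

Under the Lipschitz hypotheses of Section 3, the answers are as follows.

1. The weight sets of properly efficient solutions are exactly the compact subsets of $\Delta$ that contain a positive vector (Corollary 4.2). A weight set may contain no convex set that meets all the regions $\{\lambda_i\ge1/(K+1)\}$ (Example 4.3).
2. One connected component of the multiplier set has the following property: for every continuous map $\psi$ from it to $\Delta$, it contains a point with $\lambda\ge\psi(\lambda,p)/(K+1)$ (Theorem 3.2). Constant maps $\psi$ recover the existence of positive weights.
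3. The dimension bound survives, for the covering dimension of the set of positive weights itself (Theorem 3.3). It is sharp for integer $K$. In particular, there are uncountably many positive weights whenever $K<k-1$.

Several ideas are borrowed. Proving multiplier rules by smoothing and a fixed point theorem is the method of Warga (1976). The choice of a component follows Kinoshita (1952); compare Kohlberg and Mertens (1986). The first answer is an analogue of the theorem of Mas-Colell (1977) on equilibrium price sets.

Section 2 collects the tools. Section 3 proves the fixed point property and the dimension bound. Section 4 constructs problems with prescribed weight sets.

## 2. Preliminaries

**Lemma 2.1.** *(See [Lemma 2.1, Shao and Tsujioka (2000)].) The process $(x_*,u_*)$ is properly efficient with constant $K$ if and only if*

$$d_i(x,u)+K\max_{j\in I}d_j(x,u)\ge0$$

*for all $i\in I$ and all admissible $(x,u)$. The same holds for the local notions, with $(x,u)$ restricted accordingly.*

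PROOF. Either condition excludes $\max_jd_j<0$. When $\max_jd_j\ge0$, the inequality is automatic for $d_i\ge0$, and for $d_i<0$ it restates Definition 1.1. □

We write $\dim$ for the covering dimension. The next facts are classical. Part (i) is Tietze's theorem followed by projection onto $\Delta$, and (ii) and (iii) can be found in Engelking (1978).

**Lemma 2.2.** *(i) A continuous map from a closed subset of a metric space to $\Delta$ extends continuously to the whole space, with values in $\Delta$.*

*(ii) In a compact metric space, every neighbourhood of a connected component contains an open and closed neighbourhood of it.*

*(iii) Let $X$ be compact metric with $\dim X\le q$, and let $W_1,\dots,W_k$ be an open cover. There is a continuous $\varphi:X\to\Delta$ such that $\varphi_i=0$ outside $W_i$ and, at each point, at most $q+1$ of the $\varphi_i$ are nonzero.*

**Lemma 2.3.** *(i) Let $q_\nu\to q$ weakly in $L^1$, and let $Q(t)$ be closed convex sets with $\operatorname{dist}(q_\nu(t),Q(t))\to0$ a.e. Then $q(t)\in Q(t)$ a.e.*

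*(ii) Let $\phi\in L^1$, and let $E$ be the set of $t\in[0,1]$ for which the fractional part of $Nt$ lies in $[a,b)$. Then $\int_0^t(1_E-(b-a))\phi\,ds\to0$ as $N\to\infty$, uniformly in $t\in[0,1]$ and $0\le a\le b\le1$.*

PROOF. Part (i) follows from Mazur's lemma. In (ii), the integral is at most $2/N$ in absolute value if $\phi$ is the indicator of an interval. It is always bounded by $\|\phi\|_{L^1}$, and step functions are dense. □

We put $f:=(\Phi,G_1,\dots,G_k)$, $z_*:=(x_*,u_*)$, $f[t]:=f(t,z_*(t))$ and $\pi:=(p,-\lambda)$, so that $H=\langle\pi,f\rangle$. The vectors $e_i$ are the standard basis of $R^k$, and $\mathbf 1:=\sum e_i$. The space of continuous $R^m$-valued functions on $[0,1]$, with the supremum norm, is denoted by $\mathcal C$. Multiplier sets carry the topology of $\Delta\times\mathcal C$.

## 3. Structure of the multiplier sets for (MCP)

The hypotheses are essentially those of Shao and Tsujioka (2000), with joint measurability added.

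(A1): $D$ is closed. The sets $U(t)$ are nonempty and closed. The graph of $U$ and the function $f$ are $\mathcal L\times\mathcal B$ measurable.

(A2): Each $g_i$ is Lipschitz near $x_*(1)$.

(A3): For each measurable selection $w$ of $U$ there are measurable $\epsilon_w(t)>0$ and $h_w(t)\ge0$ such that $f(t,\cdot,w(t))$ is $h_w(t)$-Lipschitz on the ball of radius $\epsilon_w(t)$ about $x_*(t)$. For $w=u_*$, the radius is constant and $h:=h_{u_*}$ is integrable.

(A4): For some integrable $h$, the map $f(t,\cdot,\cdot)$ is $h(t)$-Lipschitz on a ball of fixed radius about $z_*(t)$.

We treat two cases together.

- In the *first case*, (A1)–(A3) hold and $M:=M^1$. The set $\mathcal N_\rho$ consists of the admissible processes with $\|x-x_*\|_\infty\le\rho$ and $|d(x,u)|\le\rho$.
- In the *second case*, (A1), (A2) and (A4) hold and $M:=M^2$. Processes in $\mathcal N_\rho$ must also satisfy $\|u-u_*\|_\infty\le\rho$.

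A nonempty compact convex set $P\subset\Delta$ is called *$\rho$-scalarizing* if

$$\max_{\mu\in P}\langle\mu,d(x,u)\rangle\ge0\quad\text{for all }(x,u)\in\mathcal N_\rho .$$

An ordinary scalarization argument uses one such set. The next theorem lets the set depend on the multiplier that is being sought.

**Theorem 3.1.** *In either case $M$ is compact. Let $\rho>0$, and let $P$ be a set-valued map from $\Delta\times\mathcal C$ to $\Delta$ with closed graph, all of whose values are $\rho$-scalarizing. Then there is $(\lambda,p)\in M$ with $\lambda\in P(\lambda,p)$.*

PROOF. Let $V:=R^m\times\{0\}$ in the first case and $V:=R^{m+n}$ in the second. Let $\mathcal A(t)$ be the generalized Jacobian at $0$ of the map $V\ni\xi\mapsto f(t,z_*(t)+\xi)$. It is convex, compact and bounded by $h(t)$. By [Theorem 2.6.6, Clarke (1983)], the generalized gradient in (1.2), respectively (1.3), equals $\pi\mathcal A(t)$.

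*Step 1. Compactness.* Gronwall's inequality and (1.1) bound $p$ uniformly on $M$. Hence $|\dot p|$ and $|\zeta|$ are bounded by a fixed multiple of $h$. Any sequence in $M$ thus has a subsequence along which $\lambda_\nu\to\lambda$, $p_\nu\to p$ uniformly, and $\dot p_\nu,\zeta_\nu$ converge weakly in $L^1$. The set $\pi_\nu\mathcal A(t)$ lies within $h(t)|\pi_\nu-\pi|$ of $\pi\mathcal A(t)$, so Lemma 2.3(i) preserves the inclusions in (1.2) and (1.3). The other conditions pass to the limit directly. Thus $M$ is compact.

*Step 2. Reduction to finitely many variations.* Consider an integrable matrix function $A=(A^x,A^u)$, with $A^u=0$ in the first case, a $k\times m$ matrix $\Gamma$, and $\lambda\in\Delta$. Define $p=p(A,\Gamma,\lambda)$ by

$$-\dot p=\pi A^x,\qquad p(1)=-\lambda\Gamma .\tag{3.1}$$

Suppose that $|A_\nu|\le h$, $A_\nu\to A$ weakly in $L^1$, and $(\Gamma_\nu,\lambda_\nu)\to(\Gamma,\lambda)$. Then $p_\nu\to p$ uniformly, since the $p_\nu$ are bounded and equicontinuous and every limit solves (3.1).

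Let $\mathcal K$ be the set of triples $(A,\Gamma,\lambda)$ such that $A(t)\in\mathcal A(t)$ a.e., the $i$-th row of $\Gamma$ lies in $\partial g_i(x_*(1))$ for each $i$, and $\lambda\in P(\lambda,p)$. With the weak topology for $A$, this set is compact and metrizable.

Call a selection $w$ of $U$ *tame* if

$$\delta_w(t):=f(t,x_*(t),w(t))-f[t]$$

is integrable, and (A3) holds for $w$ with a constant radius and integrable $h_w$. In the first case, any measurable selection becomes tame when it is replaced by $u_*$ on a suitable set of arbitrarily small measure.

A *variation* is a triple $\omega=(a,v,w)$ with $a\in T_D(x_*(0))$, where

- in the first case, $v=0$ and $w$ is tame;
- in the second case, $v\in L^\infty$, $v(t)\in T_{U(t)}(u_*(t))$ a.e., and $w=u_*$.

Put

$$\ell(A,\Gamma,\lambda;\omega):=-\langle p(0),a\rangle-\int_0^1\langle\pi,A^uv+\delta_w\rangle\,dt .$$

If $(y,y^0)$, with values in $R^m\times R^k$, solves

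$$(\dot y,\dot y^0)=A^xy+A^uv+\delta_w,\qquad y(0)=a,\quad y^0(0)=0,\tag{3.2}$$

then differentiation of $\langle\pi,(y,y^0)\rangle$ gives

$$\ell(A,\Gamma,\lambda;\omega)=\langle\lambda,y^0(1)+\Gamma y(1)\rangle .\tag{3.3}$$

Suppose that a triple in $\mathcal K$ has $\ell\ge0$ for every variation. We claim that $(\lambda,p)\in M$. Varying $a$ gives (1.1). In the first case, $\int\langle\pi,\delta_w\rangle\le0$ for all tame $w$, and the measurable selection theorem gives the maximum condition in (1.2). In the second case, $\zeta:=\pi A^u$ satisfies $\int\langle\zeta,v\rangle\le0$ for all allowed $v$. The map $t\mapsto T_{U(t)}(u_*(t))$ is measurable by [Theorem 14.26, Rockafellar and Wets (1998)], so $\zeta(t)\in N_{U(t)}(u_*(t))$ a.e. In both cases the adjoint inclusion is (3.1).

Each $\ell(\cdot;\omega)$ is continuous on $\mathcal K$. By compactness, it now suffices to fix variations $\omega^l=(a^l,v^l,w^l)$, $l=1,\dots,r$, and find a triple in $\mathcal K$ with $\ell(\cdot;\omega^l)\ge0$ for all $l$.

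*Step 3. A continuous family of controls.* Let $\Theta$ be the unit simplex of $R^r$. Write $a_\theta,v_\theta,\delta_\theta$ for the combinations of $a^l,v^l,\delta_{w^l}$ with coefficients $\theta_l$. Enlarge $h$ so that it also serves for $w^1,\dots,w^r$. Let $\varepsilon<1/r$ be small and positive. All estimates below are uniform in $\theta\in\Theta$ and $\lambda\in\Delta$.

In the first case, let $E_l(\theta)$ be the set of $t$ for which the fractional part of $Nt$ lies in $[\frac{l-1}r,\frac{l-1}r+\varepsilon\theta_l)$. These sets are disjoint and have total measure $\varepsilon$. By Lemma 2.3(ii), choose $N=N(\varepsilon)$ so that

$$\Big|\int_0^t(1_{E_l(\theta)}-\varepsilon\theta_l)\,\delta_{w^l}\,ds\Big|\le\varepsilon^2\quad\text{for all }t,\theta,l.\tag{3.4}$$

Put $u_\theta:=w^l$ on $E_l(\theta)$, and $u_\theta:=u_*$ elsewhere.

In the second case, put $\hat\theta_l(t):=\varepsilon\lfloor\theta_l/\varepsilon+t\rfloor$. Then $|\hat\theta_l(t)-\theta_l|\le\varepsilon$, and $\hat\theta(t)$ ranges over a finite set independent of $\theta$. For each $c$ in this set, choose a measurable nearest point $u^c(t)\in U(t)$ to $u_*(t)+\varepsilon\sum c_lv^l(t)$. Put $u_\theta(t):=u^{\hat\theta(t)}(t)$. Then

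$$|u_\theta(t)-u_*(t)-\varepsilon v_\theta(t)|\le\varepsilon\beta_\varepsilon(t),\tag{3.5}$$

where

$$\beta_\varepsilon(t):=\varepsilon^{-1}\max_{\theta\in\Theta}\operatorname{dist}(u_*(t)+\varepsilon v_\theta(t),U(t))+2\varepsilon\sum_l\|v^l\|_\infty .$$

The functions $\beta_\varepsilon$ are uniformly bounded. They tend to $0$ a.e., because $v_\theta(t)$ lies in the convex cone $T_{U(t)}(u_*(t))$ and the distance quotients are equi-Lipschitz in $\theta$.

In both cases, if $\theta_\nu\to\theta$, then for almost every $t$ we have $u_{\theta_\nu}(t)=u_\theta(t)$ for all large $\nu$.

Let $x_\theta$ be the trajectory of $u_\theta$ starting from $x_*(0)+\varepsilon a_\theta$. By (3.4) or (3.5) and Gronwall's inequality, it exists on $[0,1]$ and $\|x_\theta-x_*\|_\infty=O(\varepsilon)$. By dominated convergence and the same inequality, both $x_\theta\in\mathcal C$ and

$$d_\theta:=\varepsilon^{-1}\big(F(x_\theta,u_\theta)-F(x_*,u_*)\big)$$

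depend continuously on $\theta$.

*Step 4. First-order expansion.* Put $\xi_\theta:=(x_\theta-x_*,\varepsilon v_\theta)$, which takes values in $V$. Then

$$f(t,x_\theta,u_\theta)=f(t,z_*+\xi_\theta)+\varepsilon\delta_\theta+R_\theta,\qquad \sup_t\Big|\int_0^tR_\theta\,ds\Big|=o(\varepsilon).\tag{3.6}$$

Indeed, in the first case $R_\theta$ is the sum of the integrands in (3.4) and a term of size $O(\varepsilon)h(t)$ supported on a set of measure $\varepsilon$. In the second case $|R_\theta|\le\varepsilon h\beta_\varepsilon$.

Let $f^\varepsilon(t,\cdot)$ be the convolution on $V$ of $f(t,z_*(t)+\cdot)$ with a smooth probability density supported in the ball of radius $\varepsilon^2$. Put

$$A_\theta(t):=\int_0^1Df^\varepsilon(t,s\xi_\theta(t))\,ds .$$

Then $|A_\theta|\le h$, the map $\theta\mapsto A_\theta\in L^1$ is continuous, and

$$|f(t,z_*+\xi_\theta)-f[t]-A_\theta\xi_\theta|\le2\varepsilon^2h(t).\tag{3.7}$$

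The matrix $A_\theta(t)$ is an average of Jacobians taken at points within $O(\varepsilon)$ of $0$. Hence

$$\sup_\theta\operatorname{dist}(A_\theta(t),\mathcal A(t))\to0\quad\text{as }\varepsilon\to0,\text{ for almost every }t.\tag{3.8}$$

The same construction for $g=(g_1,\dots,g_k)$ gives matrices $\Gamma_\theta$, continuous in $\theta$, whose $i$-th rows approach $\partial g_i(x_*(1))$, and such that

$$g(x_\theta(1))-g(x_*(1))=\Gamma_\theta(x_\theta(1)-x_*(1))+O(\varepsilon^2).$$

By (3.6) and (3.7), the pair

$$\varepsilon^{-1}\Big(x_\theta-x_*,\ \int_0^{\,\cdot}\big(G(s,x_\theta,u_\theta)-G(s,x_*,u_*)\big)ds\Big)$$

satisfies the integral form of (3.2), with data $A_\theta,a_\theta,v_\theta,\delta_\theta$, up to a uniform error $o(1)$. Gronwall's inequality, linearity and (3.3) show that $d_\theta$ is bounded and that

$$\langle\lambda,d_\theta\rangle=\sum_l\theta_l\,\ell(A_\theta,\Gamma_\theta,\lambda;\omega^l)+o(1).\tag{3.9}$$

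Since $a_\theta\in T_D(x_*(0))$, the point $x_\theta(0)$ is within $o(\varepsilon)$ of $D$. Start instead from a nearest point of $D$, with the same control. For small $\varepsilon$ this gives a process in $\mathcal N_\rho$, and it changes $F$ by $o(\varepsilon)$. So there are numbers $\eta_\varepsilon\to0$ such that

$$\max_{\mu\in Q}\langle\mu,d_\theta\rangle\ge-\eta_\varepsilon\quad\text{for every }\theta\text{ and every }\rho\text{-scalarizing set }Q.\tag{3.10}$$

*Step 5. The fixed point.* To $(\theta,\lambda)\in\Theta\times\Delta$ assign the set of pairs $(\theta',\mu)$ such that

- $\theta'$ minimizes $\sum_l\theta'_l\,\ell(A_\theta,\Gamma_\theta,\lambda;\omega^l)$ over $\Theta$;
- $\mu\in P(\lambda,p(A_\theta,\Gamma_\theta,\lambda))$ and $\langle\mu,d_\theta\rangle\ge-\eta_\varepsilon$.

This map has closed graph and convex values, which are nonempty by (3.10). Kakutani's theorem gives a fixed point $(\theta,\lambda)$. At that point, (3.9) yields for every $l$

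$$\ell(A_\theta,\Gamma_\theta,\lambda;\omega^l)\ge\sum_j\theta_j\,\ell(A_\theta,\Gamma_\theta,\lambda;\omega^j)=\langle\lambda,d_\theta\rangle+o(1)\ge-\eta_\varepsilon+o(1).$$

Let $\varepsilon\to0$ along a sequence for which $A_\theta$ converges weakly and $(\Gamma_\theta,\lambda)$ converges. By (3.8), Lemma 2.3(i) and the closedness of the graph of $P$, the limit lies in $\mathcal K$. It satisfies $\ell(\cdot;\omega^l)\ge0$ for all $l$, as required. □

We now allow each objective its own constant. Positive numbers $K_1,\dots,K_k$ are called *trade-off bounds* if, for some $\rho>0$,

$$d_i+K_i\max_{j\in I}d_j\ge0\quad\text{on }\mathcal N_\rho,\qquad i\in I.\tag{3.11}$$

We put $\tau_i:=1/(K_i+1)$. By Lemma 2.1, (3.11) holds with $K_i=K$ at a properly efficient solution with constant $K$. A weakly-local solution suffices in the first case, and a strongly-local one in the second.

**Theorem 3.2.** *In either case, assume (3.11). Then $M$ has a connected component $M_0$ with the following property. For every continuous $\psi:M_0\to\Delta$ there is $(\lambda,p)\in M_0$ such that*

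$$\lambda_i\ge\tau_i\,\psi_i(\lambda,p)\quad\text{for all }i\in I.\tag{3.12}$$

PROOF. First let $\psi:\Delta\times\mathcal C\to\Delta$ be continuous, and put

$$P(\lambda,p):=\{\mu\in\Delta:\mu_i\ge\tau_i\psi_i(\lambda,p),\ i\in I\}.$$

This map has closed graph and convex values. Given a process in $\mathcal N_\rho$, choose $j$ with $d_j$ maximal and put $\mu:=\sum_i\psi_i(\tau_ie_i+(1-\tau_i)e_j)$. Then $\mu\in P(\lambda,p)$, and

$$\langle\mu,d\rangle=\sum_i\psi_i\tau_i(d_i+K_id_j)\ge0 .$$

So the values of $P$ are $\rho$-scalarizing, and Theorem 3.1 gives a point of $M$ satisfying (3.12). Thus $M$ is nonempty. By Lemma 2.2(i), every continuous $\psi:M\to\Delta$ satisfies (3.12) at some point of $M$.

Suppose that every component $X$ of $M$ carries a continuous map $\psi^X$ for which (3.12) holds nowhere on $X$. Extend $\psi^X$ to $M$. The points where (3.12) fails form an open set. By Lemma 2.2(ii), this set contains an open and closed neighbourhood of $X$. Finitely many of these neighbourhoods cover $M$, and by taking differences we may make them disjoint. The corresponding maps combine to a continuous map on $M$ for which (3.12) holds nowhere. This is a contradiction. □

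Taking $\psi=e_i$ shows that $M_0$ contains a multiplier with $\lambda_i\ge\tau_i$, for each $i$. Taking $\psi=\mathbf 1/k$ gives one with $\lambda_i\ge\tau_i/k$ for all $i$. Thus the positivity statements of Shao and Tsujioka (2000) are true under our hypotheses. Nonconstant maps $\psi$ give the main result.

**Theorem 3.3.** *In either case, assume (3.11). Let $\Lambda_0$ be the projection to $\Delta$ of the component $M_0$. Then $\Lambda_0$ contains a compact set $X$ of vectors with positive entries such that*

$$\dim X+1\ \ge\ \sum_{i\in I}\frac1{K_i+1}.\tag{3.13}$$

*In particular, at a properly efficient solution with constant $K$, the positive weights form a set of dimension at least $\lceil k/(K+1)\rceil-1$.*

PROOF. Put $S:=\sum\tau_i$, and choose $\delta\in(0,1)$ so small that

$$\frac{(1-\delta)S}{1+\delta S}>\lceil S\rceil-1 .\tag{3.14}$$

Let

$$X:=\{\lambda\in\Lambda_0:\lambda_i\ge\delta\tau_i/k\text{ for all }i\}.$$

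This set is compact, and it is nonempty by the remark above. Put $q:=\dim X$.

Since $\sum\lambda_i=1=\sum\tau_i/S$, the relatively open sets

$$W_i:=\{\lambda\in X:\lambda_i/\tau_i<1/S+\delta\}$$

cover $X$. Take $\varphi:X\to\Delta$ from Lemma 2.2(iii), and extend it continuously to $\Lambda_0$. Apply Theorem 3.2 with

$$\psi(\lambda,p):=(1-\delta)\varphi(\lambda)+\delta\mathbf 1/k .$$

The resulting weight $\lambda$ satisfies $\lambda_i\ge\delta\tau_i/k$ for all $i$, so it lies in $X$. Therefore at most $q+1$ of the numbers $\varphi_i(\lambda)$ are nonzero. For each of these we have $\lambda\in W_i$, and hence

$$(1-\delta)\varphi_i(\lambda)\le\lambda_i/\tau_i<1/S+\delta .$$

Summation gives $1-\delta<(q+1)(1/S+\delta)$. By (3.14), the integer $q+1$ exceeds $\lceil S\rceil-1$. This proves (3.13). □

Now add to $(MCP)$ the constraints $F_j(x,u)\le0$, $j=k+1,\dots,k+l$, and call the resulting problem $(\overline{MCP})$. The new functionals have the same form and satisfy the same hypotheses as the objectives, and $(x_*,u_*)$ is assumed feasible.

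Form $M$ and $\mathcal N_\rho$ with all $k+l$ functionals. Let $\widetilde M$ be the compact subset of $M$ on which $\lambda_j=0$ for every inactive constraint. We call $(x_*,u_*)$ *normal* if $s(\lambda):=\lambda_1+\dots+\lambda_k$ is positive on $\widetilde M$.

**Corollary 3.4.** *In either case, let $(x_*,u_*)$ be normal for $(\overline{MCP})$. Assume that the inequalities (3.11) hold for the processes in $\mathcal N_\rho$ that satisfy the constraints. Then Theorems 3.2 and 3.3 hold with $M$ replaced by $\widetilde M$, and with $(\lambda_1,\dots,\lambda_k)/s(\lambda)$ as the weight vector.*

PROOF. Extend a given continuous $\psi:\widetilde M\to\Delta$ by Lemma 2.2(i). Let $P(\lambda,p)$ consist of the vectors $\mu$ in the unit simplex of $R^{k+l}$ which vanish at the inactive indices and satisfy $\mu_i\ge\tau_i\psi_i(\lambda,p)s(\mu)$ for $i\in I$.

For small $\rho$, every process in $\mathcal N_\rho$ satisfies the inactive constraints. If it violates an active constraint $j$, then $\mu=e_j$ belongs to $P(\lambda,p)$ and $\langle\mu,d\rangle>0$. Otherwise the process is feasible, and the vector $\mu$ from the proof of Theorem 3.2 gives $\langle\mu,d\rangle\ge0$.

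Thus Theorem 3.1 gives a point of $\widetilde M$ with $\lambda_i/s(\lambda)\ge\tau_i\psi_i(\lambda,p)$ for $i\in I$. The remaining arguments use only this property, compactness, and the continuity of the weight vector on $\widetilde M$. □

## 4. Necessary and sufficient conditions for weight sets

In this section we use problems of the very simple form

$$
\begin{aligned}
(MCP^*):\quad\text{Minimize}:\quad&\int_0^1G(t,x(t))\,dt\\
\text{subject to}:\quad&\dot x(t)=u(t)\in[-1,1]\quad a.e.,\qquad x(0)=0,
\end{aligned}
$$

with scalar $x$ and $u$. The $R^k$-valued function $G$ is measurable in $t$ and uniformly Lipschitz in $x$, with $G(t,0)=0$. Hypotheses (A1)–(A4) hold at the process $(x_*,u_*)=(0,0)$.

**Theorem 4.1.** *Let $\Lambda\subset\Delta$ be compact, and let $C\subset\Lambda$ be nonempty, compact and convex. There is a problem $(MCP^*)$ for which*

$$M^1=M^2=\Lambda\times\{0\},$$

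*and for which $(0,0)$ is a global minimizer of $\langle\mu,F\rangle$ for every $\mu\in C$.*

PROOF. For $c\in[-1,1]^k$ put $O(c):=\{\lambda\in\Delta:\lambda_i>c_i\text{ for all }i\}$. The sets $O(\lambda-\delta\mathbf 1)$, $0<\delta<1$, form a base of neighbourhoods of $\lambda$ in $\Delta$, and $O(\mathbf 1)$ is empty. Hence $\Delta\setminus\Lambda=\bigcup_{\nu\ge1}O(c^\nu)$ for some sequence $c^\nu$.

Fix $c=c^\nu$ and put $a^i:=e_i-c_i\mathbf 1$. For $\lambda\in\Delta$ we have $\langle\lambda,a^i\rangle=\lambda_i-c_i\ge-1$. Since $C$ misses $O(c)$,

$$\max_{\mu\in C}\min_i\langle\mu,a^i\rangle\le0 .$$

By the minimax theorem, some convex combination $b$ of the $a^i$ satisfies $\langle\mu,b\rangle\le0$ for all $\mu\in C$.

Let $S_j:=[3\cdot4^{-j},4\cdot4^{-j})$ for $j\ge1$, and define

$$
\alpha(s):=\begin{cases}b,&s<0,\\ a^i,&s\in S_j,\ j\equiv i\pmod k,\\ \mathbf 1,&\text{otherwise},\end{cases}
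\qquad \gamma^\nu(x):=\int_0^x\alpha(s)\,ds .
$$

Let $\mu\in C$. For $x<0$ we have $\langle\mu,\gamma^\nu(x)\rangle=x\langle\mu,b\rangle\ge0$. For $x>0$, the intervals $S_j$ fill at most one third of $[0,x]$, so $\langle\mu,\gamma^\nu(x)\rangle\ge\frac23x-\frac13x\ge0$.

Each of the slopes $\mathbf 1,a^1,\dots,a^k$ occurs on intervals arbitrarily near $0$, and $b$ lies in their convex hull. Therefore, for $\lambda\in\Delta$,

$$\partial\langle\lambda,\gamma^\nu\rangle(0)=\operatorname{co}\{1,\lambda_1-c_1,\dots,\lambda_k-c_k\}.$$

This interval contains $0$ if and only if $\lambda\notin O(c^\nu)$.

Put $G(t,x):=\gamma^\nu(x)$ for $2^{-\nu}<t\le2^{1-\nu}$. Then $\langle\mu,G\rangle\ge0$ for $\mu\in C$, which proves the assertion on minimality.

Here $H=pu-\langle\lambda,G(t,x)\rangle$, and $u_*=0$ is an interior point of the control set. So each of (1.2) and (1.3) forces $p\equiv0$. Condition (1.1) then holds, and both adjoint inclusions reduce to $0\in\partial\langle\lambda,\gamma^\nu\rangle(0)$ for every $\nu$. This means that $\lambda\in\Lambda$. □

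In the next statement, a "weight set" is $\Lambda^1$ or $\Lambda^2$ for a problem $(MCP)$ satisfying the hypotheses of the corresponding case of Section 3. Put $P_i:=\{\lambda\in\Delta:\lambda_i\ge\tau_i\}$.

**Corollary 4.2.** *(i) A subset of $\Delta$ is the weight set of some properly efficient solution if and only if it is compact and contains a vector with positive entries.*

*(ii) Let $\Lambda\subset\Delta$ be a compact set whose connected components are convex. (This holds if $k=2$, if $\Lambda$ is convex, or if $\Lambda$ is totally disconnected.) Then $\Lambda$ is the weight set of some solution with trade-off bounds $K_1,\dots,K_k$ if and only if one component of $\Lambda$ meets every $P_i$.*

*(iii) If $K$ is a positive integer, the least dimension of the weight set of a properly efficient solution with constant $K$ is exactly $\lceil k/(K+1)\rceil-1$.*

PROOF. [Necessity] Compactness is part of Theorem 3.1. The connected set $\Lambda_0$ meets every $P_i$ and contains a positive vector, by Theorem 3.2. The lower bound in (iii) is Theorem 3.3.

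[Sufficiency] Suppose that a compact convex set $C\subset\Lambda$ meets every $P_i$, and take the problem of Theorem 4.1. For $\mu\in C\cap P_i$ and every admissible process,

$$\tau_i\big(d_i+K_i\max_jd_j\big)=\tau_id_i+(1-\tau_i)\max_jd_j\ge\langle\mu,d\rangle\ge0 .$$

Thus the trade-off bounds hold globally. It remains to choose $C$.

For (i), let $C$ consist of one positive vector of $\Lambda$, and take $K$ large. For (ii), let $C$ be the given component. For (iii), split $I$ into $q=\lceil k/(K+1)\rceil$ nonempty groups of size at most $K+1$. Let $\Lambda=C$ be the convex hull of the uniform probability vectors on these groups. It has dimension $q-1$ and meets every $P_i$. □

One might hope to reduce Section 3 to the convex case by finding, inside every weight set, a convex set that meets all the $P_i$. The following example shows that this is impossible.

**Example 4.3.** Let $k=3$ and $0<K<1$. Put $\tau:=1/(K+1)$ and $\sigma:=1-\tau<\tau$. Take $m=n=1$, $\Phi=0$, $D=R$, $U(t)=\{0\}$, $g=0$, and

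$$G(x):=\max\{x,0\}\,(1,-K,-K)+\max\{-x,0\}\,(-K,1,-K).$$

By Lemma 2.1, the process $(0,0)$ is properly efficient with constant $K$. Both kinds of conditions say that $p(0)=p(1)=0$ and

$$\dot p\in(K+1)\operatorname{co}\{\lambda_1-\sigma,\ \sigma-\lambda_2\}.$$

Hence

$$\Lambda^1=\Lambda^2=\Lambda:=\{\lambda\in\Delta:(\lambda_1-\sigma)(\lambda_2-\sigma)\ge0\}.$$

The only point of $\Lambda\cap P_1$ is $\lambda^1=(\tau,\sigma,0)$, and the only point of $\Lambda\cap P_2$ is $\lambda^2=(\sigma,\tau,0)$. Any $\lambda^3\in P_3$ has $\lambda^3_1+\lambda^3_2\le\sigma$, so by symmetry we may assume that $\lambda^3_1<\sigma$. On the segment from $\lambda^2$ to $\lambda^3$, the points near $\lambda^2$ other than $\lambda^2$ itself satisfy $\lambda_1<\sigma<\lambda_2$. They lie outside $\Lambda$. Thus no convex subset of $\Lambda$ meets all three $P_i$.

Moreover, let $1/2<K<1$ and $\lambda^3=(\sigma,0,\tau)\in\Lambda\cap P_3$. The average of $\lambda^1,\lambda^2,\lambda^3$ has first entry $(1+\sigma)/3>\sigma$ and second entry $1/3<\sigma$. So it is not a weight, and the addition of multipliers discussed in Section 1 does fail.

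REMARK. Two questions are not settled here. For non-integer $K$, Theorem 3.3 and the construction above place the least dimension between $\lceil k/(K+1)\rceil-1$ and $\lceil k/(\lfloor K\rfloor+1)\rceil-1$, and these numbers can differ. Also, for prescribed trade-off bounds, Corollary 4.2(ii) characterizes the weight sets only among sets with convex components. For other sets, we have shown the property in Theorem 3.2 to be necessary, and we do not claim that it is sufficient.
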